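# The limit of the isotropic constant of random polytopes with vertices on an $\ell_p$-sphere or a symmetric convex surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_N$ be the symmetric convex hull of $N\ge n$ independent points drawn from the cone measure of a symmetric convex body $K\subset\mathbb R^n$. We determine the limit in probability of its isotropic constant in two settings. If $\log N=o(n)$ and $N/n\to\lambda\in[1,\infty]$, the limit is an explicit function of $\lambda$, the same for all bodies, which equals $1/\sqrt{2\pi e}$ at $\lambda=\infty$. If $K$ is the $\ell_p$-ball with fixed $1\le p<\infty$ and $(\log N)/n\to\alpha\in(0,\infty]$, the limit is an explicit function of $p$ and $\alpha$, which exceeds $1/\sqrt{2\pi e}$ unless $p=2$. The proofs combine the thin-shell theorem, the Cramér transform and a cavity argument.

## 1. Introduction

Bourgain's hyperplane conjecture asserts that the isotropic constants $L_K$ of all convex bodies have a common upper bound. It was proved by Klartag and Lehec [18], building on work of Guan. Kipp and Milman [16] have since shown that $L_K<1/e$ for symmetric bodies, and the preprint [23] announces that simplices are the maximizers among all bodies. The minimizers are ellipsoids, whose isotropic constant tends to $1/\sqrt{2\pi e}$.

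Random polytopes were long a test case for the conjecture. Boundedness with high probability was shown by Klartag and Kozma [17] for Gaussian points and by Alonso-Gutiérrez [1] for points on the Euclidean sphere. Hörrmann, Prochno and Thäle [15] proved it for $n+1\le N\le e^{\sqrt n}$ points from the cone measure of an $\ell_p$-ball, and Prochno, Thäle and Turchi [25] treated other convex surfaces. Now that boundedness always holds, the question is what the value is. The closest result is due to Kur and Pathak [21]. For symmetric Gaussian polytopes with $N/n$ large, they show that with high probability the isotropic constant is $1+O(\log^{-2}(N/n))$ times that of the ball.

The aim of this paper is to replace the bound of [15] by the exact limit. For subexponential $N$ we do so for every symmetric convex body, and the limit does not depend on the body. For $\ell_p$-spheres we also treat exponential and larger $N$, where this universality breaks down. The main tools are

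- stability estimates for the isotropic constant, derived from the thin-shell theorem,
- a comparison of the polytope with a level set of the Cramér transform, and
- exact formulas for the effect of adding one point to a smoothed version of the polytope.

Section 2 states the results, Section 3 collects auxiliary material, and Section 4 contains the proofs.

## 2. Presentation of the results

The isotropic constant of a convex body $K\subset\mathbb R^n$ is the affine invariant
$$L_K=(\det\operatorname{Cov}K)^{1/(2n)}\operatorname{vol}(K)^{-1/n},$$
where $\operatorname{Cov}K$ is the covariance matrix of a uniform point $Y$ in $K$. If $K=-K$, its cone measure $\mathbf m_K$ is the law of $Y/\|Y\|_K$. For independent $X_1,\dots,X_N$ with law $\mathbf m_K$, put
$$K_N=\operatorname{conv}\{\pm X_1,\dots,\pm X_N\}.$$
Both $K$ and $N$ depend on $n$, and $n\to\infty$.

Let $\varphi$ be the standard Gaussian density. For $\tau>0$ set
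$$b(\tau)=\int_{-\tau}^{\tau}\varphi+\frac{2\varphi(\tau)}{\tau},\qquad \rho(\tau)=\frac{2\varphi(\tau)}{\tau\, b(\tau)} .$$
The function $\rho$ decreases strictly from $1$ to $0$. For $1<\lambda<\infty$, let $\tau$ solve $\lambda\rho(\tau)=1$ and define
$$\mathcal L(\lambda)=\frac{\sqrt{2+\tau^2}}{e\sqrt{2\pi}\,\tau\,b(\tau)^{\lambda}}\Big(\frac{\lambda}{\lambda-1}\Big)^{(\lambda-1)/2}.$$
This extends continuously to $[1,\infty]$ by $\mathcal L(1)=1/(\sqrt2\,e)$ and $\mathcal L(\infty)=1/\sqrt{2\pi e}$.

**Theorem 2.1.** *Let $K\subset\mathbb R^n$ be arbitrary symmetric convex bodies. Suppose that $N\ge n$, $\log N=o(n)$ and $N/n\to\lambda\in[1,\infty]$. Then, for every $\varepsilon>0$,*
$$\mathbf P\big(|L_{K_N}-\mathcal L(\lambda)|>\varepsilon\big)\to0 .$$
*If $\lambda=\infty$, this probability is at most $e^{-n}$ for all large $n$.*

Now fix $1\le p<\infty$. Let $U_0$ have density $e^{-|u|^p/p}/z_p$, and put
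$$\Lambda_p(\xi)=\log\mathbf Ee^{\xi U_0},\qquad I(u)=\sup_\xi\,(\xi u-\Lambda_p(\xi)).$$
For $\beta>0$, let $U_\beta$ have density proportional to $e^{-\beta I}$, and put
$$\alpha_p(\beta)=\mathbf E\,I(U_\beta)-\frac1{p\beta}+\frac1p\log\Big(1+\frac1\beta\Big).$$
Lemma 3.7 shows that $\alpha_p$ is a decreasing bijection from $(0,\infty)$ onto $(0,\alpha_p^*)$. Here $\alpha_p^*=\infty$ for $p>1$ and $\alpha_1^*=\gamma+\log2$, where $\gamma$ is Euler's constant. Writing $\operatorname{Ent}$ for differential entropy, define
$$\mathcal L_p(\alpha)=\sqrt{\operatorname{Var}U_\beta}\;e^{-\operatorname{Ent}(U_\beta)},\qquad 
\beta=\begin{cases}\alpha_p^{-1}(\alpha),&0<\alpha<\alpha_p^*,\\0,&\alpha\ge\alpha_p^*.\end{cases}$$

**Theorem 2.2.** *Fix $1\le p<\infty$, let $K=\mathbb B_p^n$ be the unit ball of $\ell_p^n$, and suppose that $(\log N)/n\to\alpha\in(0,\infty]$. Then, for every $\varepsilon>0$ and all large $n$,*
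$$\mathbf P\big(|L_{K_N}-\mathcal L_p(\alpha)|>\varepsilon\big)\le e^{-n}.$$

**Remark 2.3.** Up to passing to subsequences, the two theorems cover every $N\ge n$ for $\ell_p$-spheres. The range of [15] falls under Theorem 2.1, where $p$ may also depend on $n$ or be infinite. We give no rate of convergence, so the Gaussian error term of [21] is not recovered.

**Remark 2.4.** Gaussians are the only maximizers of entropy for a given variance, and $I(u)\sim|u|^p/p$ as $|u|\to\infty$. Hence $\mathcal L_p(\alpha)>1/\sqrt{2\pi e}$ whenever $p\ne2$. So the condition $\log N=o(n)$ in Theorem 2.1 cannot be relaxed to $\log N\le cn$ for any $c>0$. For $p=1$ the limit returns to the cross-polytope value $1/(\sqrt2e)$ at the finite rate $\alpha=\gamma+\log2$. Euler's constant also appears in work on random polytopes in a simplex [12].

## 3. Some preliminaries

### 3.1. General notation and known results

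We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, $\Pi_E$ for the orthogonal projection onto $E$, and $\mathrm{KL}$ for relative entropy. A measure is isotropic if it is centred with covariance $\mathrm{Id}$. Constants $c,C$ are absolute unless stated otherwise. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

**Proposition 3.1.**

(a) *(Thin shell [19]; see also [8].) An isotropic log-concave vector $Y\in\mathbb R^k$ satisfies $\operatorname{Var}|Y|^2\le C_0k$, with $C_0$ absolute.*

(b) *(Slicing [18].) Its density is at most $C^k$.*

(c) *(Grünbaum; see [6].) A closed half-space containing the mean of a log-concave law has measure at least $1/e$.*

(d) *(Brascamp–Lieb; see [6].) Under a density proportional to $e^{-V}$ on a convex domain, with $\nabla^2V>0$, one has $\operatorname{Var}F\le\mathbf E\langle(\nabla^2V)^{-1}\nabla F,\nabla F\rangle$.*

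(e) *(Ball's functional Santaló inequality [2].) If $V$ is even and convex with $0<\int e^{-V}<\infty$, its Legendre transform satisfies $\int e^{-V}\int e^{-V^*}\le(2\pi)^n$.*

**Proposition 3.2.**

(a) *([3].) Take $N>n$ i.i.d. points in $\mathbb R^n$ and $\delta\ge8/N$. They meet every half-space of measure at least $\delta$, except with probability at most $2(2eN/(n+1))^{n+1}2^{-\delta N/2}$.*

(b) *([7, 24].) Let $A$ be an $n\times N$ matrix with i.i.d. isotropic log-concave columns, where $N/n\to\lambda\in(1,\infty)$. In probability, the spectral distribution of $AA^T/N$ tends to the Marchenko–Pastur law and its extreme eigenvalues tend to $(1\pm\lambda^{-1/2})^2$. Consequently*
$$\det(AA^T/N)^{1/n}\to e^{-1}\big(\lambda/(\lambda-1)\big)^{\lambda-1}.$$

(c) *(Stein's method [22, Chapter 3].) Suppose that $\mathbf E\,sF(s)=\mathbf E\,qF'(s)$ for all Lipschitz $C^1$ functions $F$. The distance from the law of $s$ to $N(0,\sigma^2)$ is at most $2\sigma^{-2}\mathbf E|q-\sigma^2|$ in total variation and at most $\sigma^{-1}\mathbf E|q-\sigma^2|$ in the Wasserstein metric $W_1$.*

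### 3.2. Stability of the isotropic constant

Controlling a covariance determinant along tilts by thin-shell bounds is an idea of Eldan and Klartag [10] for exponential tilts and of Brazitikos and Milman [5] for Gaussian tilts. In particular, (3.2) below is a variant of the estimates in [5]. We need general tilts and subspaces.

**Lemma 3.3.** *Let $\mu_0,\mu_1$ be log-concave probability measures on $\mathbb R^n$ with $d\mu_1/d\mu_0\propto e^\psi$, where $|\psi|$ grows at most quadratically. Put*
$$J=\int\psi\,d\mu_1-\int\psi\,d\mu_0=\mathrm{KL}(\mu_1|\mu_0)+\mathrm{KL}(\mu_0|\mu_1).$$
*The eigenvalues $\omega_i$ of $(\operatorname{Cov}\mu_0)^{-1}\operatorname{Cov}\mu_1$ satisfy, for $v>0$,*
$$\Big|\sum_{i=1}^n\log\omega_i\Big|\le\sqrt{C_0nJ},\qquad \#\{i:|\log\omega_i|\ge v\}\le \frac{2C_0J}{v^2}.\tag{3.1}$$

*Proof.* Assume $\operatorname{Cov}\mu_0=\mathrm{Id}$, and let $E$ be spanned by $k$ orthonormal eigenvectors of $\operatorname{Cov}\mu_1$. The measures $\mu_u\propto e^{u\psi}\mu_0$, $0\le u\le1$, are log-concave. Let $m_u$ and $\Sigma_u$ be the mean and covariance of their marginals on $E$. By Proposition 3.1(a),
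$$\Big|\frac d{du}\log\det\Sigma_u\Big|=\big|\operatorname{Cov}_{\mu_u}\big(|\Sigma_u^{-1/2}(\Pi_Ex-m_u)|^2,\psi\big)\big|\le\sqrt{C_0k\operatorname{Var}_{\mu_u}\psi}.$$
Since $\int_0^1\operatorname{Var}_{\mu_u}\psi\,du=J$, any $k$ of the numbers $\log\omega_i$ have a sum of modulus at most $\sqrt{C_0kJ}$. Both claims follow. ∎

Let $\mu$ be even, isotropic and log-concave on $\mathbb R^k$. For $r>0$ put $\mu^{(r)}\propto e^{-r|x|^2}\mu$ and $\Delta_r=k-\int|x|^2d\mu^{(r)}$. Here $J=r\Delta_r$, and $\Delta_r=\sum(1-\omega_i)\le-\sum\log\omega_i\le\sqrt{C_0kr\Delta_r}$. Solving this inequality and integrating in $r$ gives
$$0\le\Delta_r\le C_0kr,\qquad \int e^{-r|x|^2}d\mu\le e^{-rk+C_0kr^2/2}.\tag{3.2}$$

**Lemma 3.4.** *Let $f,g$ be even probability densities on $\mathbb R^n$, with $f$ log-concave and $g\le e^{\varepsilon n}f$ for some $0<\varepsilon\le1/8$. Then*
$$(\det\operatorname{Cov}f)^{1/n}\le e^{C\varepsilon^{1/3}}(\det\operatorname{Cov}g)^{1/n}.$$
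*In particular, symmetric convex bodies $D'\subset D$ with $\operatorname{vol}D\le e^{\varepsilon n}\operatorname{vol}D'$ satisfy $L_D\le e^{C\varepsilon^{1/3}}L_{D'}$.*

*Proof.* Assume $\operatorname{Cov}f=\mathrm{Id}$ and put $\delta=\varepsilon^{1/3}$. Let $E$, of dimension $k$, be spanned by the eigenvectors of $\operatorname{Cov}g$ with eigenvalue at most $1-\delta$. By Jensen's inequality and (3.2),
$$e^{-r(1-\delta)k}\le\int e^{-r|\Pi_Ex|^2}g\le e^{\varepsilon n-rk+C_0kr^2/2}.$$
Taking $r=\delta/C_0$ gives $k\le2C_0\delta n$. By Proposition 3.1(b), the marginal of $g$ on $E$ has density at most $e^{\varepsilon n}C^k$, hence entropy at least $-\varepsilon n-Ck$. Since Gaussians maximize entropy, the product of these $k$ eigenvalues is at least $e^{-2\varepsilon n-Ck}$. All other eigenvalues exceed $1-\delta$. ∎

For a symmetric convex body $P$, let $f_P\propto e^{-\|x\|_P}$. Polar integration gives
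$$\int e^{-\|x\|_P}dx=n!\operatorname{vol}P,\qquad \operatorname{Cov}f_P=(n+1)(n+2)\operatorname{Cov}P.\tag{3.3}$$

**Lemma 3.5.** *If $D\subset P$ are symmetric convex bodies and $\int\|x\|_D\,d\mathbf m_P\le1+\varepsilon\le2$, then $|\log(L_P/L_D)|\le C\sqrt\varepsilon$.*

*Proof.* The function $\psi=\|\cdot\|_D-\|\cdot\|_P$ is nonnegative and $\int\psi f_P\le\varepsilon n$. So Lemma 3.3 applies to $f_D,f_P$ with $J\le\varepsilon n$. Also $1\ge\operatorname{vol}D/\operatorname{vol}P=\int e^{-\psi}f_P\ge e^{-\varepsilon n}$. Now use (3.3). ∎

### 3.3. Cramér bodies

Let $\mu$ be the uniform probability measure on a symmetric convex body $K$. Put
$$\Lambda(\xi)=\log\int e^{\langle\xi,y\rangle}d\mu(y),\qquad D_t=\{\Lambda^*\le t\}\quad(t>0).$$
We use the following standard facts. The map $\nabla\Lambda$ is a diffeomorphism onto $\operatorname{int}K$, and $\Lambda^*\to\infty$ at the boundary. The set $D_t\subset K$ is a symmetric convex body with support function
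$$h_{D_t}(\theta)=\inf_{s>0}\frac{t+\Lambda(s\theta)}s.\tag{3.4}$$
By convexity, $D_{at}\subset aD_t$ for $a\ge1$. If $\mu$ is isotropic and $|\theta|=1$, then $\Lambda(c\theta)\le1$ and $\mu(\langle y,\theta\rangle\ge c)\ge1/4$. In that case (3.4) gives
$$c\,\mathbb B_2^n\subset D_t\subset Ct\,\mathbb B_2^n\qquad(t\ge2).\tag{3.5}$$

The next lemma is a form of the comparison between $\Lambda^*$ and half-space depth due to Brazitikos and Chasapis [4].

**Lemma 3.6.** *For $v>1$ and $\theta\neq0$, the half-space $\{\langle y,\theta\rangle\ge h_{D_{v-1-\log v}}(\theta)\}$ has $\mu$-measure at least $e^{-v}$.*

*Proof.* The function $T(u)=-\log\mu(\langle y,\theta\rangle\ge u)$ is convex. Choose $q$ with $T(q)=v$ and put $s=T'(q)>0$. Since $T(u)\ge v+s(u-q)$, the variable $s\langle y,\theta\rangle$ is stochastically dominated by $sq-v$ plus a standard exponential variable. Hence
$$\Lambda((1-1/v)s\theta)\le(1-1/v)(sq-v)+\log v.$$
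By (3.4), $h_{D_{v-1-\log v}}(\theta)\le q$. ∎

### 3.4. The laws $U_\beta$

Fix $p$ and $\beta>0$, and write $U=U_\beta$ and $r_\beta=(1+1/\beta)^{-1/p}$. Given $U=u$, let $W$ have density proportional to $e^{I'(u)w-|w|^p/p}$. This conditional law has mean $u$ and variance $1/I''(u)$. Integration by parts gives $\mathbf E(|W|^p\mid U)=1+UI'(U)$ and $\mathbf E\,UI'(U)=1/\beta$. Since $\operatorname{Ent}(U_0)=\log z_p+1/p$, it follows that
$$\mathbf E|r_\beta W|^p=1,\qquad \operatorname{Ent}(r_\beta W\mid U)=\operatorname{Ent}(U_0)-\alpha_p(\beta).\tag{3.6}$$

**Lemma 3.7.** *The function $\alpha_p$ is a decreasing bijection onto $(0,\alpha_p^*)$. As $\beta\to0$, the moments and entropy of $r_\beta U_\beta$ tend to those of $U_0$.*

*Proof.* If $R$ has density proportional to $e^{-Q}$, integration by parts gives $\operatorname{Cov}(F(R),RQ'(R))=\mathbf E\,RF'(R)$. For the conditional law of $W$, this yields $\operatorname{Cov}(W,WQ')=u$ and $\operatorname{Var}(WQ')=p+(p-1)uI'(u)$. Since $wQ'(w)$ is not affine, Cauchy–Schwarz gives
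$$u^2I''(u)<p+(p-1)uI'(u).$$
For the law of $U$, the same identity yields $\operatorname{Cov}(\beta I,\beta UI')=1$ and
$$\operatorname{Var}(\beta UI')=1+\beta\,\mathbf E\,U^2I''<p(\beta+1).$$
By Cauchy–Schwarz again,
$$\alpha_p'(\beta)=\frac1{p\beta^2(\beta+1)}-\operatorname{Var}I(U)<0.$$
Moreover $0\le\mathbf EI(U)\le\mathbf E\,UI'(U)=1/\beta$, so $\alpha_p(\beta)\to0$ as $\beta\to\infty$.

We have $I(u)\sim|u|^p/p$ at infinity. For $p>1$ this is Laplace's method, and for $p=1$ it follows from $\Lambda_1(\xi)=-\log(1-\xi^2)$. Hence $\beta I(x/r_\beta)\to|x|^p/p$ as $\beta\to0$. By convexity these functions have a common lower bound $c|x|-C$, so dominated convergence gives the second assertion.

For $p=1$, one computes $I(u)-uI'(u)=-\log\frac{1+\sqrt{1+u^2}}2$. Therefore, as $\beta\to0$,
$$\alpha_1(\beta)=-\mathbf E\log\frac{r_\beta+\sqrt{r_\beta^2+(r_\beta U)^2}}2\to-\mathbf E\log\frac{|U_0|}2=\gamma+\log2 .$$
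For $p>1$, we have $1=\|r_\beta W\|_{L_p}\ge\|r_\beta(U+W)/2\|_{L_p}\ge\|r_\beta U\|_{L_p}\to1$. Uniform convexity gives $\|r_\beta(W-U)\|_{L_p}\to0$. Thus $\operatorname{Ent}(r_\beta W\mid U)\le\operatorname{Ent}(r_\beta(W-U))\to-\infty$, and (3.6) gives $\alpha_p(\beta)\to\infty$. ∎

## 4. Proof of Theorems 2.1 and 2.2

### 4.1. The starting point

By linear invariance we assume that $\mu$ is isotropic, except in Section 4.4. As in [15], we take independent $Y_i$ with law $\mu$ and set $X_i=Y_i/\|Y_i\|_K$. Then $Y_i\in K_N$ and $\mathbf E(Y_i\mid X_i)=\frac n{n+1}X_i$. Put
$$t=\log(N/n),\qquad D=D_t.$$
The proof has three steps.

- Step 1: compare $L_{K_N}$ with $L_D$ when $N/n\to\infty$.
- Step 2: find the limit of $L_D$.
- Step 3: treat bounded $N/n$.

### 4.2. Step 1

Approximating a random polytope by a level set of $\Lambda^*$ goes back to Dyer, Füredi and McDiarmid [9]. Inclusions of floating bodies like the one below appear in [13, 14], and averaging over boundary simplices is the method of [17].

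**Proposition 4.1.** *If $N/n\to\infty$, then for every $\varepsilon\in(0,1/10)$ and all large $n$,*
$$\mathbf P\big(|\log(L_{K_N}/L_D)|>C\sqrt\varepsilon\big)\le e^{-n}.$$

*Proof.* For $v=(1-\varepsilon)t$ and large $n$ we have $v-1-\log v\ge(1-2\varepsilon)t$. By Lemma 3.6, each half-space $\{\langle y,\theta\rangle\ge(1-2\varepsilon)h_D(\theta)\}$ has measure at least $e^{\varepsilon t}n/N$. Apply Proposition 3.2(a) to the $Y_i$. Outside an event of probability $\exp(Cnt-cne^{\varepsilon t})\le e^{-2n}$,
$$(1-2\varepsilon)D\subset K_N.\tag{4.1}$$

Next let $k=\max(1,\lfloor n/\sqrt t\rfloor)\ge n/(2\sqrt t)$. Let $M$ be the maximum of $\|k^{-1}\sum_{i\in S}\pm X_i\|_D$ over all signs and all sets $S$ of $k$ indices. Take an $\varepsilon$-net of $\{h_D=1\}$, in the norm $h_D$, with at most $(3/\varepsilon)^n$ points. For $\theta$ in the net, (3.4) provides $s$ with $t+\Lambda(s\theta)\le(1+\varepsilon)s$. In particular $(1+\varepsilon)s\ge t$. The inequalities of Jensen and Markov give
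$$\mathbf P\Big(\frac n{n+1}\sum_{i\in S}\pm\langle X_i,\theta\rangle\ge(1+\varepsilon)^2k\Big)\le e^{k(\Lambda(s\theta)-(1+\varepsilon)^2s)}\le e^{-(1+\varepsilon)kt}.$$
There are at most $(4e\sqrt t\,e^t)^k(3/\varepsilon)^{2k\sqrt t}$ choices of $S$, the signs and $\theta$. So outside an event of probability $e^{-\varepsilon kt/2}\le e^{-2n}$,
$$M\le(1+1/n)\frac{(1+\varepsilon)^2}{1-\varepsilon}\le1+4\varepsilon.\tag{4.2}$$

Assume (4.1) and (4.2), and triangulate the boundary of $K_N$ without new vertices. The vertices $x_1,\dots,x_n$ of each simplex are points $\pm X_i$ with distinct indices, and $\mathbf m_{K_N}$ is uniform on each simplex. We claim that the mean of $\|\cdot\|_D$ over each simplex is at most $(1+o(1))M$, uniformly. This is clear if $k=1$, so assume $k\sqrt t\le n$.

The mean equals $n^{-1}\mathbf E\|\sum E_ix_i\|_D$, where the $E_i$ are independent standard exponential variables. The extreme points of $\mathbb B_1^n\cap k^{-1}\mathbb B_\infty^n$ have exactly $k$ nonzero entries, each $\pm1/k$. So $\|\sum w_ix_i\|_D\le M$ for all $w$ in this set. It follows that $\|\sum\pm x_i\|_D\le nM$ and
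$$\mathbf E\Big\|\sum\min(E_i,\sqrt t)x_i\Big\|_D\le M\,\mathbf E\max\Big(n,\sum E_i\Big)\le M(n+\sqrt n).$$
For the remainders $\zeta_i=(E_i-\sqrt t)_+$, (3.5) gives
$$\mathbf E\Big\|\sum\zeta_ix_i\Big\|_D^2\le C\,\mathbf E\Big|\sum\zeta_ix_i\Big|^2\le C\,\mathbf E\zeta_1^2\,\max_\pm\Big|\sum\pm x_i\Big|^2\le Ce^{-\sqrt t}t^2n^2M^2.$$
This proves the claim, since $t\to\infty$. Now apply Lemma 3.5 to the inclusion (4.1). ∎

### 4.3. Step 2 for subexponential $N$

**Proposition 4.2.** *If $0<t=o(n)$, then $L_D\to1/\sqrt{2\pi e}$.*

*Proof.* Let $B=\sqrt{2t}\,\mathbb B_2^n$, so that $\operatorname{vol}(B)^{1/n}\sim\sqrt{4\pi et/n}$. We will show that
$$\operatorname{vol}D\le e^{o(n)}\operatorname{vol}B,\qquad \operatorname{vol}(D\cap B)\ge e^{-o(n)}\operatorname{vol}B.\tag{4.3}$$
Since $\operatorname{tr}\operatorname{Cov}(D\cap B)\le2t$, Lemma 3.4 then gives $L_D\le(1+o(1))L_{D\cap B}\le(1+o(1))/\sqrt{2\pi e}$. The bound $L_D\ge1/\sqrt{2\pi e}$ holds for every body.

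*The upper bound in (4.3).* Put $Z(\beta)=\int e^{-\beta\Lambda^*}$. Let $x$ have density $e^{-\beta\Lambda^*}/Z(\beta)$ and put $\xi=\nabla\Lambda^*(x)$. Integration by parts gives $\mathbf E\langle\xi,x\rangle=n/\beta$. Lemma 3.3, applied to $\mu$ with $\psi=\langle\xi,\cdot\rangle$, gives $|\log\det\nabla^2\Lambda(\xi)|\le\sqrt{C_0n\langle\xi,x\rangle}$. By a change of variables and Jensen's inequality,
$$\int e^{-\beta\Lambda}=Z(\beta)\,\mathbf E\,\frac{e^{2\beta\Lambda^*(x)-\beta\langle\xi,x\rangle}}{\det\nabla^2\Lambda(\xi)}\ge Z(\beta)\exp\Big(2\beta\,\mathbf E\Lambda^*(x)-n-n\sqrt{C_0/\beta}\Big).$$
By Proposition 3.1(e), $Z(\beta)\int e^{-\beta\Lambda}\le(2\pi/\beta)^n$. So $G(\beta)=\log Z(\beta)-\frac n2\log(2\pi/\beta)$ satisfies
$$-\beta^2(G/\beta)'=G-\beta G'\le\tfrac n2\sqrt{C_0/\beta}.$$
For fixed $n$, $G(\beta)/\beta\to0$ as $\beta\to\infty$. Integrating from $\beta$ to $\infty$ gives $G(\beta)\le Cn/\sqrt\beta$. Now use $\operatorname{vol}D\le e^{\beta t}Z(\beta)$ with $\beta=n/(2t)$.

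*The lower bound in (4.3).* As in Klartag and Lehec [20], we change variables through a posterior mean. We first damp $\mu$ by a Gaussian factor, so that this map is also close to the identity. Put
$$s=2t/n\to0,\qquad r=\sqrt{s/\log(1/s)},$$
so that $s=o(r)$ and $r^2=o(s)$. Let $W$ have law $\mu^{(r)}$ and put $\Theta=sW+\sqrt s\,\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. The law of $W$ given $\Theta=z$ is
$$\nu_z\propto e^{\langle z,y\rangle-(r+s/2)|y|^2}\mu.$$
Denote its mean by $a(z)$ and its covariance by $A(z)=\nabla a(z)$. The map $a$ is injective, being the gradient of a strictly convex function. By Brascamp–Lieb, $A\le\mathrm{Id}/(2r)$.

Let $J(z)$ be the quantity of Lemma 3.3 for the pair $\mu,\nu_z$. By (3.2),
$$\mathbf EJ(\Theta)=s\,\mathbf E|W|^2+(r+s/2)\Delta_r=O(ns).$$
Hence $\log\det A(\Theta)=o_P(n)$. The mutual information of $W$ and $\Theta$ is at most $\frac s2\mathbf E|W|^2\le t$. Therefore
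$$\mathbf E\Lambda^*(a(\Theta))\le\mathbf E\,\mathrm{KL}(\nu_\Theta|\mu)\le t+\mathrm{KL}(\mu^{(r)}|\mu)\le t+r\Delta_r=(1+o(1))t.\tag{4.4}$$

We next show that $\mathbf E\|A(\Theta)-\mathrm{Id}\|_{HS}^2=o(n)$. Split the eigenvalues $\omega$ of $A(\Theta)$ into three classes and count them by (3.1).

- Those with $|\log\omega|\le s^{1/8}$ contribute $o(n)$.
- Of the rest, those with $\omega\le s^{-1/4}$ number $O(ns^{3/4})$ on average, and each contributes at most $s^{-1/2}$.
- Those with $\omega>s^{-1/4}$ number $O(ns/\log^2(1/s))$ on average, and each contributes at most $r^{-2}=\log(1/s)/s$.

By Brascamp–Lieb and tensorization, $\Theta$ has Poincaré constant at most $s+s^2/(2r)\le2s$. As $a(\Theta)-\Theta$ is centred, we get $\mathbf E|a(\Theta)-\Theta|^2=o(t)$. Also $|\Theta|^2=(1+o_P(1))2t$.

Fix $\delta\in(0,1)$. By these estimates and Markov's inequality applied to (4.4), for large $n$ the set
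$$\mathcal S=\{z:\ \Lambda^*(a(z))\le(1+\delta)t,\ \ |a(z)|\le(1+\delta)\sqrt{2t},\ \ \det A(z)\ge e^{-\delta n}\}$$
satisfies $\mathbf P(\Theta\in\mathcal S)\ge\delta/3$. So some translate of $\mathcal S$ has $N(0,s\,\mathrm{Id})$-measure at least $\delta/3$. Centred balls maximize this measure among sets of given volume, whence $\operatorname{vol}\mathcal S\ge e^{-o(n)}\operatorname{vol}B$. Finally, $a(\mathcal S)\subset(1+\delta)(D\cap B)$ and $\operatorname{vol}a(\mathcal S)\ge e^{-\delta n}\operatorname{vol}\mathcal S$. Since $\delta$ is arbitrary, (4.3) follows. ∎

### 4.4. Step 2 for exponential and larger $N$

**Proposition 4.3.** *If $K=\mathbb B_p^n$ with $1\le p<\infty$ fixed and $t/n\to\alpha\in(0,\infty]$, then $L_D\to\mathcal L_p(\alpha)$.*

*Proof.* Rescale to $K=n^{1/p}\mathbb B_p^n$. By Stirling's formula, $\operatorname{vol}K=e^{n\operatorname{Ent}(U_0)+o(n)}$. Take $\beta$ as in the definition of $\mathcal L_p(\alpha)$ and put $r=r_\beta$, with the convention $r=1$ if $\beta=0$. Let $h$ and $v$ be the entropy and variance of $rU_\beta$. Let $f$ be the joint density of $n$ independent copies of $rU_\beta$, and put $B=\sqrt{nv}\,\mathbb B_2^n$. We will show that
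$$\inf_Df\ge e^{-nh-o(n)},\qquad \operatorname{vol}(D\cap B)\ge e^{nh-o(n)}.\tag{4.5}$$
Then both $D$ and $D\cap B$ have volume $e^{nh+o(n)}$, and the uniform density on $D$ is at most $e^{o(n)}f$. Two applications of Lemma 3.4 give
$$v\le(1+o(1))(\det\operatorname{Cov}D)^{1/n}\le(1+o(1))(\det\operatorname{Cov}(D\cap B))^{1/n}\le(1+o(1))v.$$
Thus $L_D\to\sqrt v\,e^{-h}=\mathcal L_p(\alpha)$.

*The case $\alpha<\alpha_p^*$.* The bound $\mathbf 1_K(y)\le\exp((n-\|y\|_p^p)/(pr^p))$ gives
$$\Lambda(\xi)\le\sum_i\Lambda_p(r\xi_i)+n\Big(\frac1{p\beta}+\log r\Big)+o(n),$$
uniformly in $\xi$. Taking Legendre transforms and using $\alpha=\alpha_p(\beta)$, we find that $\sum_iI(x_i/r)\le n\,\mathbf EI(U_\beta)+o(n)$ on $D$. This is the first part of (4.5).

For the second part, take $n$ independent copies of the pair $(rU,rW)$ of Section 3.4, and collect them into vectors $x,w\in\mathbb R^n$. The conditional density $g_x$ of $w$ is log-concave with mean $x$. Fix $\delta>0$ and put
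$$T_x=\{y\in(1+\delta)K:\ g_x(y)\le e^{-n(\operatorname{Ent}(U_0)-\alpha-\delta)}\}.$$
By (3.6) and the law of large numbers, $\mathbf P(w\in T_x)\to1$. So $\int_{T_x}g_x\ge0.9$ with probability tending to one.

For such $x$, Proposition 3.1(c) shows that every closed half-space containing $x$ meets $T_x$ in a set of $g_x$-measure at least $1/4$. That set has volume at least $\frac14e^{n(\operatorname{Ent}(U_0)-\alpha-\delta)}$. For large $n$, every closed half-space containing $x/(1+\delta)$ therefore has $\mu$-measure at least $e^{-n(\alpha+3\delta)}$. Chernoff's bound gives $\Lambda^*(x/(1+\delta))\le n(\alpha+3\delta)$.

By the law of large numbers again, with probability tending to one,
$$x\in(1+\delta)(1+4\delta/\alpha)(D\cap B)\quad\text{and}\quad f(x)\le e^{-n(h-\delta)}.$$
Since $x$ has density $f$ and $\delta$ is arbitrary, the second part of (4.5) follows.

*The case $\alpha\ge\alpha_p^*$.* Now $f\ge e^{-nh}$ on $K\supset D$. For every $\beta'>0$ we have $D\supset D_{n\alpha_p(\beta')}$ for large $n$. Apply the previous case to this smaller body and let $\beta'\to0$. The corresponding entropy and variance tend to $h$ and $v$ by Lemma 3.7, which gives (4.5). ∎

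### 4.5. Step 3 for $1<\lambda<\infty$

Put $P_N=\operatorname{conv}\{\pm Y_1,\dots,\pm Y_N\}$, and let $A$ be the matrix with columns $Y_i$.

**Proposition 4.4.** *If $N/n\to\lambda\in(1,\infty)$, then $L_{P_N}\to\mathcal L(\lambda)$ in probability.*

We smooth the norm of $P_N$ and add the points one at a time, as in the cavity method for spin glasses [26]. The resulting parameter $\tau$ agrees with the most likely distance from the origin to a facet of a symmetric Gaussian polytope in Fleury's formula [11].

Fix $\eta\in(0,1)$. Constants in this subsection may depend on $\lambda$ and $\eta$. For $S\subset\{1,\dots,N\}$ define
$$V_S(x)=\min_{y\in\mathbb R^S}\Big\{\|y\|_1+\frac1{2\eta n}\Big|x-\sum_{i\in S}y_iY_i\Big|^2\Big\},\qquad Z_S=\int e^{-V_S},\qquad [F]_S=\frac1{Z_S}\int Fe^{-V_S}.$$
Almost surely the minimizer $y=y(x)$ is unique for all $x$ [27]. The function $V_S$ is even and convex. As a Moreau envelope, it has a Lipschitz gradient $\theta_S$, and its Hessian satisfies $0\le H_S\le\mathrm{Id}/(\eta n)$ almost everywhere. The optimality conditions give
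$$x=\sum_{i\in S}y_iY_i+\eta n\,\theta_S,\qquad y_i\langle\theta_S,Y_i\rangle=|y_i|.\tag{4.6}$$
Integration by parts gives $[\theta_Sx^T]_S=\mathrm{Id}$ and $[\theta_S\theta_S^T]_S=[H_S]_S$. Put $\sigma_S^2=[|\theta_S|^2]_S$ and $\Sigma_S=[xx^T]_S$. By Cauchy–Schwarz and (4.6),
$$\sigma_S^2\le1/\eta,\qquad\Sigma_S\ge\eta n\,\mathrm{Id},\qquad\frac1n\sum_{i\in S}[|y_i|]_S+\eta\sigma_S^2=1.\tag{4.7}$$

For $i\in S$, write $T=S\setminus\{i\}$ and
$$s=\langle\theta_T,Y_i\rangle,\qquad q=\langle H_TY_i,Y_i\rangle,\qquad\delta_i^2=[(q-\sigma_T^2)^2]_T,\qquad b_i=Z_S/Z_T.$$

**Lemma 4.5.** *For all $S$ and $i\in S$, we have $[(|\theta_S|^2-\sigma_S^2)^2]_S\le C/n$ and $\mathbf E\delta_i^2\le C/n$. Moreover,*
$$b_i=[\max(1,|s|)]_T,\qquad b_i[|y_i|]_S=\tfrac12b_i[y_i^2]_S=[|s|\mathbf 1_{|s|>1}]_T,\tag{4.8}$$
$$b_i[y_ix]_S=\big[\mathbf 1_{|s|>1}\big(sx+(2|s|-1)Y_i\big)\big]_T.\tag{4.9}$$

*Proof.* For any index set, the Brascamp–Lieb inequality and the integrated Bochner formula give
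$$[(|\theta|^2-\sigma^2)^2]\le4[\langle H\theta,\theta\rangle],\qquad[(\operatorname{tr}H-|\theta|^2)^2]=[\|H\|_{HS}^2+\langle H\theta,\theta\rangle].$$
These hold for our potentials by mollifying, adding a small quadratic and using dominated convergence. Both right-hand sides are $O(1/n)$.

For fixed $x$, write $H_T=\int_0^{1/(\eta n)}\Pi_u\,du$ with spectral projections $\Pi_u$, which are independent of $Y_i$. Applying Proposition 3.1(a) to each $\Pi_uY_i$ gives $\mathbf E_{Y_i}(q-\operatorname{tr}H_T)^2\le C_0/(\eta^2n)$. Hence $\mathbf E\delta_i^2\le C/n$.

Next, $V_S(x)=\min_w\{|w|+V_T(x-wY_i)\}$, with minimizer $w=y_i$. On a line $x_0+uY_i$, the derivative of $V_T$ in $u$ is the nondecreasing function $s$. On the interval $[x_-,x_+]$ where $|s|\le1$, we have $V_S=V_T$ and $y_i=0$. At $x_\pm\pm wY_i$ with $w>0$, we have $V_S=V_T(x_\pm)+w$ and $y_i=\pm w$. (A half-line is absent if its endpoint is at infinity.)

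Integrate against $e^{-V_S}du$ over the half-line beyond $x_\pm$. The functions $1$, $|y_i|$ and $y_i^2/2$ each give $e^{-V_T(x_\pm)}$, while $y_ix$ gives $(\pm x_\pm+2Y_i)e^{-V_T(x_\pm)}$. For affine $G$,
$$G(x_\pm)e^{-V_T(x_\pm)}=\int_{\pm s>1}\big(|s|G\mp\partial_{Y_i}G\big)e^{-V_T}du.$$
Take $G=1$ and $G=\pm x+2Y_i$, and integrate over all lines. This yields (4.8) and (4.9). ∎

*Proof of Proposition 4.4.* All $o_P(1)$ terms below are uniform in $S$ and $i$, in the sense that the corresponding probabilities tend to zero uniformly.

*The parameter $\sigma_S$.* By Proposition 3.2(b), $\|A\|\le C\sqrt n$ with probability tending to one. By (4.8), $[|y_i|]_S\le1$ and $[y_i^2]_S\le2$. On that event, (4.6) gives $[|x|^2]_S\le Cn^2$. Since $[\langle\theta_S,x\rangle]_S=n$, it follows that $\sigma_S\ge c$ for all $S$. Put $\tau_S=1/\sigma_S$.

Integration by parts in the direction $Y_i$ gives $[sF(s)]_T=[qF'(s)]_T$. By Proposition 3.2(c) and Lemma 4.5, the law of $s$ under $[\cdot]_T$ is within $o_P(1)$ of $N(0,\sigma_T^2)$, both in total variation and in $W_1$. So (4.8) gives
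$$b_i=b(\tau_T)+o_P(1),\qquad[|y_i|]_S=\rho(\tau_T)+o_P(1).\tag{4.10}$$

On $\{|s|<1\}$ we have $\theta_S=\theta_T$, and the two probability densities have the constant ratio $b_i=O_P(1)$. This set has $[\cdot]_T$-measure at least $c-o_P(1)$. Chebyshev's inequality for $|\theta_S|^2$ and $|\theta_T|^2$ therefore forces $\tau_S=\tau_T+o_P(1)$.

The errors in the second relation of (4.10) are bounded, so they may be averaged over $i$. Then (4.7) becomes
$$\frac{|S|}n\rho(\tau_S)+\frac\eta{\tau_S^2}=1+o_P(1).$$
Let $\tau_\eta(\kappa)$ be the unique root of $\kappa\rho(\tau)+\eta/\tau^2=1$. The left side of this equation has derivative at most $-2\eta/\tau^3$, so
$$\tau_S=\tau_\eta(|S|/n)+o_P(1).\tag{4.11}$$
Below, $V,Z,\Sigma$ without a subscript refer to $S=\{1,\dots,N\}$, and $\bar\tau=\tau_\eta(\lambda)$.

*The volume.* Start from $Z_\emptyset=(2\pi\eta n)^{n/2}$ and add the points successively. The variables $\log b_i$ are uniformly integrable, because $b_i\ge1$ and $\mathbf Eb_i^2\le1+1/\eta$. By (4.10) and (4.11), in probability,
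$$\frac{\log Z}n-\frac{\log n}2\to\frac12\log(2\pi\eta)+\int_0^\lambda\log b(\tau_\eta(\kappa))\,d\kappa=\Phi(\lambda,\bar\tau),\tag{4.12}$$
where
$$\Phi(\kappa,\tau)=\frac12\log\frac{2\pi}e+\kappa\log b(\tau)+\log\tau+\frac\eta{2\tau^2}.$$
For the equality in (4.12), note that $(\log b)'=-\rho/\tau$. So $\partial_\tau\Phi$ vanishes along $\tau_\eta(\kappa)$, and $\tau_\eta(0)=\sqrt\eta$.

*The covariance.* Take $S=\{1,\dots,N\}$ and $i\in S$. The function $F(s)=\min(1,e^{(s^2-1)/(2\sigma_T^2)})$ satisfies $|F'|\le\sigma_T^{-2}$ and $sF-\sigma_T^2F'=s\mathbf 1_{|s|>1}$. Here $F'(\pm1)$ denotes the derivative from inside $[-1,1]$. This convention is harmless, since $q=0$ almost everywhere on $\{|s|=1\}$. Integration by parts gives
$$[s\mathbf 1_{|s|>1}x]_T=[F(s)]_TY_i+[F'(s)(q-\sigma_T^2)x]_T.$$
Thus (4.9) reads $[y_ix]_S=a_iY_i+e_i$, where
$$a_i=b_i^{-1}\big[F(s)+(2|s|-1)\mathbf 1_{|s|>1}\big]_T\in[0,2],\qquad e_i=b_i^{-1}[F'(s)(q-\sigma_T^2)x]_T.$$
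Under $N(0,\tau^{-2})$, the bracket defining $a_i$ equals $2\tau\varphi(\tau)+4\varphi(\tau)/\tau$. Therefore
$$a_i=a+o_P(1),\qquad a=\rho(\bar\tau)(2+\bar\tau^2).$$
Since $V_S\le V_T$, we have $\Sigma_T\le b_i\Sigma$. On the event $\|A\|\le C\sqrt n$, Cauchy–Schwarz then gives $|e_i|\le C\delta_i\|\Sigma\|^{1/2}$. Also $\sum_i\delta_i^2=O_P(1)$ by Lemma 4.5. By (4.6),
$$\Sigma=\eta n\,\mathrm{Id}+A\operatorname{diag}(a_i)A^T+R,\qquad R=\sum_iY_ie_i^T,$$
$$\|R\|_{HS}\le\|A\|\Big(\sum_i|e_i|^2\Big)^{1/2}=O_P(\sqrt n)\,\|\Sigma\|^{1/2}.$$
Taking operator norms gives $\|\Sigma\|=O_P(n)$, hence $\|R\|_{HS}=O_P(n)$. As $\sum_i(a_i-a)^2=o_P(n)$, we obtain
$$\|\Sigma-(\eta n\,\mathrm{Id}+aAA^T)\|_{HS}=o_P(n^{3/2}).$$
On matrices bounded below by $\eta n\,\mathrm{Id}$, the function $\log\det$ is $1/(\eta\sqrt n)$-Lipschitz for $\|\cdot\|_{HS}$. So
$$\log\det\Sigma=\log\det(\eta n\,\mathrm{Id}+aAA^T)+o_P(n).\tag{4.13}$$

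*Removing the smoothing.* By duality, $V(x)$ is the maximum of $\langle\theta,x\rangle-\eta n|\theta|^2/2$ over $\theta$ in the polar body of $P_N$. Such $\theta$ satisfy $|A^T\theta|^2\le N$. By Proposition 3.2(b), with probability tending to one,
$$0\le\|x\|_{P_N}-V(x)\le C_\lambda\eta n\quad\text{for all }x,$$
where $C_\lambda$ does not depend on $\eta$. By Lemma 3.3 and (3.3),
$$\log L_{P_N}=\frac{\log\det\Sigma}{2n}-\frac{\log Z}n-1+O_\lambda(\sqrt\eta)+o(1).$$
Insert (4.12) and (4.13), and let first $n\to\infty$ and then $\eta\to0$. Then $\bar\tau$ tends to the root $\tau$ of $\lambda\rho(\tau)=1$, and $\lambda a\to2+\tau^2$. By Proposition 3.2(b), the limit of $L_{P_N}$ is
$$\frac{\sqrt{2+\tau^2}\;e^{-1/2}\big(\lambda/(\lambda-1)\big)^{(\lambda-1)/2}}{e\,\sqrt{2\pi/e}\;\tau\,b(\tau)^\lambda}=\mathcal L(\lambda).\qquad∎$$

### 4.6. Step 3 for $\lambda=1$

**Proposition 4.6.** *If $N\ge n$ and $N/n\to1$, then $L_{P_N}\to\mathcal L(1)$ in probability.*

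*Proof.* Fix a small $\delta>0$, put $N'=\lceil(1+\delta)n\rceil$ and extend the sample. Then $P_n\subset P_N\subset P_{N'}$ for large $n$.

By Gram–Schmidt, $|\det(Y_1,\dots,Y_n)|=\prod_{k=1}^nd_k$, where $d_k$ is the length of the projection of one $Y_i$ onto an independent $k$-dimensional subspace. For $k\ge\sqrt n$ and $\varepsilon\in(0,1)$, (3.2) gives $\mathbf P(d_k^2\le(1-\varepsilon)k)\le e^{-\varepsilon^2k/(2C_0)}$. For $k<\sqrt n$ we have $\mathbf P(d_k\le1/n)\le C/n$, since one-dimensional marginals have bounded density. So with probability tending to one,
$$\operatorname{vol}P_n\ge e^{-o(n)}\,2^n/\sqrt{n!}.$$

On the other hand, $P_{N'}$ is covered by the cross-polytopes generated by $n$ of its points, and $\mathbf E\det(Y_1,\dots,Y_n)^2=n!$. Hence $\mathbf E\operatorname{vol}P_{N'}\le\binom{N'}n2^n/\sqrt{n!}$. With probability tending to one, $\operatorname{vol}P_{N'}\le e^{\varepsilon(\delta)n}\operatorname{vol}P_n$, where $\varepsilon(\delta)\to0$ as $\delta\to0$. Lemma 3.4 gives
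$$e^{-C\varepsilon(\delta)^{1/3}}L_{P_{N'}}\le L_{P_N}\le e^{C\varepsilon(\delta)^{1/3}}L_{P_n}.$$
Here $L_{P_n}=L_{\mathbb B_1^n}\to1/(\sqrt2e)$, and $L_{P_{N'}}\to\mathcal L(1+\delta)$ by Proposition 4.4. As $\lambda\downarrow1$, we have $\tau^2\sim\lambda-1$ and $\tau b(\tau)\to2\varphi(0)$, so $\mathcal L(\lambda)\to1/(\sqrt2e)$. Letting $\delta\to0$ finishes the proof. ∎

### 4.7. Completion of the proof

Theorem 2.2 follows from Propositions 4.1 and 4.3. Theorem 2.1 for $\lambda=\infty$ follows from Propositions 4.1 and 4.2.

For $\lambda<\infty$, we have $\mathbf P(\min_i\|Y_i\|_K\le1-\varepsilon)\le N(1-\varepsilon)^n\to0$ for every $\varepsilon\in(0,1)$. Hence $P_N\subset K_N\subset(1+o_P(1))P_N$, and Lemma 3.5 gives $L_{K_N}/L_{P_N}\to1$ in probability. Propositions 4.4 and 4.6 now yield the remaining cases of Theorem 2.1. ∎
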